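\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{\bf Undecided agents and opinion cycles in a two-strategy kinetic opinion game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In the two-strategy opinion game of Albi, Piu and Reynolds, a stubborn agent pays, with weight $a$, for departing from its conviction, and a compromising agent pays, with weight $b$, for disagreeing with its partner. We ask whether selection can keep agents undecided, and public opinion in motion, forever. For noise that vanishes only at the extreme opinions, and convictions with a density, we describe all stationary states without assuming zero flux. Stationary states with mixed strategies, and non-stationary time-periodic solutions, each exist for suitable cross-strategy costs, time scales and convictions if and only if $a\ne b$. For $a\ne b$ and suitable parameters, segregation into pure strategies fails on a weakly open set of initial data. If $a<b$ or $a>2b$, the mean opinion can oscillate forever on such a set. The dynamical examples have fast opinions, a small non-compromising minority and one large cross-strategy cost.
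\end{abstract}

\section{Introduction}

Kinetic models of opinion formation describe how a distribution of opinions evolves under pairwise compromise and random self-thinking \cite{Tos}. Albi, Piu and Reynolds \cite{APR} recently combined this description with attraction to a private conviction, in the spirit of \cite{FJ}. Each of their agents chooses between compromise and stubbornness through a mixed strategy, which follows a replicator rule \cite{TJ}. In their benchmark with state-dependent payoffs, stubbornness costs $a$ times the squared distance between opinion and conviction, and compromise costs $b$ times the squared distance from the partner's opinion. Constant costs are added when different strategies meet.

The long-time picture proposed for this benchmark is segregation. Regular stationary states with zero flux are carried by the two pure strategies \cite[Section~5.2]{APR}, and the simulations, performed for $a=b$, end with a stubborn class and a compromising class \cite[Test~6]{APR}. Sustained oscillations are obtained in \cite{APR} only with a third strategy and cyclic payoffs. We ask whether two strategies already suffice: can the benchmark keep agents undecided forever, and can it generate cycles of public opinion?

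Two bodies of work are close to this question. Stochastic persistence theory derives the coexistence of types in a fluctuating environment from invasion rates \cite{SBA,HN,Ben}, and vanishing rates are treated in \cite{NS}. We use this principle for a single agent, whose environment is its own noisy opinion. Periodic laws of nonlinear diffusions go back to Scheutzow \cite{Sch85,Sch86}, who introduced fixed point arguments for this purpose. They have since been obtained by slow--fast reduction \cite{LP1,LP2} and by Hopf bifurcation \cite{CTV}. Our separation of group means from centered laws follows \cite{LP1,LP2}. There a linear attraction to the mean confines the population. The strategy equation considered here has no such term, and its boundary states are invariant, so confinement has to come from the payoffs. In opinion dynamics, cycles are known to arise from the interaction of conformists with contrarians \cite{AM1} and from delayed contrarian behavior \cite{AM2}. The benchmark has neither contrarians nor an explicit delay.

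We work with noise of any positive intensity, subject to a mild regularity condition and vanishing exactly at the extreme opinions. For conviction distributions with a density, we first classify all stationary states. Agents of a given conviction admit a mixed stationary law exactly when two explicit inequalities hold, and this law is then unique. It carries a nonzero flux. The mechanism is that the variance of an agent's opinion depends on where that opinion is centered. When $a\ne b$, this can make each pure strategy unattractive to the agent who adopts it.

In the same class of solutions we then prove a dichotomy. If $a=b$, every time-periodic solution is stationary and segregated, whatever the other parameters. If $a\ne b$, both mixed stationary states and periodic solutions with non-constant mean opinion occur for suitable costs, time scales and convictions. For $a\ne b$ and suitable parameters, segregation also fails on a weakly open set of initial data. When $a<b$ or $a>2b$, we can make the mean opinion oscillate forever on such a set. The dynamical constructions are perturbative: the non-compromising agents have mass of order $\eps$, opinions relax in a time of order $\eps$, and one cross-strategy cost is of order $1/\eps$.

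Section~\ref{sec:model} recalls the model. Section~\ref{sec:stat} treats stationary states and equal weights. In Section~\ref{sec:red} we derive a finite-dimensional description of a small minority, with error bounds, and transfer its dynamics to the kinetic equation. Section~\ref{sec:ex} applies this to one and three groups of undecided agents, and Section~\ref{sec:concl} concludes.

\section{Opinion dynamics with state-dependent payoffs}\label{sec:model}

Let $I=[-1,1]$. An agent has an opinion $v\in I$, a compromise frequency $s\in[0,1]$ and a fixed conviction $u\in I$. For a probability measure $f_t$ on $\Omega=I\times[0,1]\times I$, let $m$ and $\Sigma_v$ be the mean and variance of $v$, let $m_s$ be the mean of $s$, and let $k$ be the law of $u$. The payoff advantage of compromise in \cite[Section~5.2]{APR} is
\begin{equation}\label{gain}
G=a(v-u)^2-b(v-m)^2+K,\qquad K=c_{SC}\,m_s-c_{CS}(1-m_s)-b\Sigma_v,
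\end{equation}
with weights $a,b>0$ and costs $c_{SC},c_{CS}\ge0$. Taking the strategy time scale as the unit of time, the Vlasov--Fokker--Planck equation is
\begin{equation}\label{vfp}
\partial_tf+\partial_s\bigl(s(1-s)Gf\bigr)
=\frac1{\tau_v}\partial_v\Bigl((v-\lambda)f+\frac{\nu^2}2\partial_v(D^2f)\Bigr),
\qquad \lambda=sm+(1-s)u,
\end{equation}
where $\tau_v>0$. We call $\lambda$ the agent's \emph{target}. Throughout the paper we assume
\begin{equation}\label{assD}
\nu>0,\qquad D\in C^{1/2}(I)\cap C^\infty((-1,1)),\qquad D>0\text{ on }(-1,1),\qquad D(\pm1)=0.
\end{equation}
This covers both $D=1-v^2$ and $D=\sqrt{1-v^2}$, the choices simulated in \cite{APR}.

\paragraph{Solutions.}
A solution of \eqref{vfp} is the law $f_t$ of $(v_t,s_t,u)$, where
\begin{equation}\label{sde}
\mathrm dv=\frac{\lambda-v}{\tau_v}\dd t+\frac{\nu D(v)}{\sqrt{\tau_v}}\dd B,\qquad \dot s=s(1-s)G.
\end{equation}
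Here $B$ is a Brownian motion for a filtration $(\F_t)$. Let $v,\tilde v$ solve the first equation with the same $B$ and adapted targets $\lambda,\tilde\lambda\in I$. Since $D\in C^{1/2}$, their difference has no local time at zero \cite[Section~IX.3]{RY}. Tanaka's formula gives the Yamada--Watanabe estimate
\begin{equation}\label{contr}
\E|v_t-\tilde v_t|\le e^{-t/\tau_v}\E|v_0-\tilde v_0|
+\frac1{\tau_v}\int_0^te^{-(t-t')/\tau_v}\E|\lambda_{t'}-\tilde\lambda_{t'}|\dd t'.
\end{equation}
The drifts in \eqref{sde} are Lipschitz in the state and, for the Wasserstein distance $W_1$, in the law. Hence \eqref{contr}, Gronwall's lemma and Picard iteration in $(m,K)$ give a unique global solution. It depends weakly continuously on $f_0$, on $t$ and, after rescaling time, on $\tau_v$. The sets $\{s=0\}$, $\{0<s<1\}$ and $\{s=1\}$ are invariant, and
\begin{equation}\label{mean}
\tau_v\dot m=\E[(1-s)(u-m)].
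\end{equation}
We call a state \emph{segregated} if it gives no mass to $\{0<s<1\}$.

By Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, for constant $(m,K)$ a probability measure is invariant if the generator, applied to any $C^2$ function, integrates to zero. Our stationary solutions are therefore exactly the stationary weak solutions of \eqref{vfp}.

\paragraph{Gibbs laws.}
For a constant target $\lambda\in(-1,1)$, let $p_\lambda$ be the law with density proportional to $\mathcal E/D^2$, where
\[
\mathcal E(v)=\exp\Bigl(\frac2{\nu^2}\int_0^v\frac{\lambda-z}{D(z)^2}\dd z\Bigr).
\]
Since $D^2\le C(1-|v|)$, we have $\mathcal E(\pm1)=0$. Also $\mathcal E/D^2=\nu^2\mathcal E'/(2(\lambda-v))$ is integrable near $\pm1$. The generator applied to $\varphi$, multiplied by this density, is proportional to $(\mathcal E\varphi')'$, so $p_\lambda$ is invariant. Set $p_{\pm1}=\delta_{\pm1}$. By \eqref{contr}, $p_\lambda$ attracts every initial law and $W_1(p_\lambda,p_{\lambda'})\le|\lambda-\lambda'|$.

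The mean of $p_\lambda$ is $\lambda$. We denote its variance by $V(\lambda)$. The function $V$ is Lipschitz on $I$, positive in the interior and zero at $\pm1$. It is real analytic on $(-1,1)$, because the $p_\lambda$ form an exponential family.

\paragraph{Support property.}
If $|u|<1$ and $|m(t)|<1$, then the following holds for every initial state.
\begin{itemize}
\item[(S)] Given $0<t_0<L$, the opinion stays with positive probability in any prescribed tube around any continuous path $[t_0,L]\to(-1,1)$.
\end{itemize}
Indeed, the drift at $v=\pm1$ points strictly inward, so the opinion enters $(-1,1)$ before $t_0$. On compact subintervals the noise is non-degenerate and the drift is bounded. Girsanov's theorem removes the drift there, and a non-degenerate diffusion follows every tube with positive probability.

\section{Stationary states beyond the zero-flux condition}\label{sec:stat}

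\subsection{Invasion rates of a single agent}

Fix $u\in(-1,1)$ and prescribe continuous $T$-periodic functions $m(t)\in(-1,1)$ and $K(t)$. Then \eqref{sde} defines a Markov process $(v,s)$ with gain $G(v,t)$. By \eqref{contr}, the opinion has a unique periodic law $\pi^S_t$ when $s=0$, and a unique periodic law $\pi^C_t$ when $s=1$. Set
\[
\Lambda_j(u)=\frac1T\int_0^T\!\!\int_I G(v,t)\,\pi_t^j(\mathrm dv)\dd t,\qquad j\in\{S,C\}.
\]
The next lemma is a version of the mutual invasibility principle, with the critical case included. We give a direct proof.

\begin{lemma}[Necessity of mutual invasion]\label{lem:nec}
Suppose that $G(\cdot,t)$ is non-constant for some $t$. If the process has a $T$-periodic law carried by $\{0<s<1\}$, then $\Lambda_S(u)>0>\Lambda_C(u)$.
\end{lemma}

\begin{proof}
\textit{Step 1: A corrected logit.}
Let $v^S$ be the opinion process with $s=0$. By \eqref{contr}, the function
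\[
\chi(v)=\int_0^\infty\Bigl(\E[G(v_t^S,t)\mid v_0^S=v]-\int G(\cdot,t)\dd\pi_t^S\Bigr)\dd t
\]
is well defined and Lipschitz. Put $x=\log(s/(1-s))$ and $Z=x+\chi(v)$. For $L\in T\mathbb N$,
\begin{equation}\label{incr}
Z_L-Z_0=\int_0^LG(v_t,t)\dd t+\chi(v_L)-\chi(v_0).
\end{equation}
This increment is bounded. With $v^S$ in place of $v$, the right-hand side has mean $L\Lambda_S$, by the Markov property. The targets of the two processes differ by at most $2s_t\le C_Le^{Z_0}$. Thus \eqref{contr} gives
\begin{equation}\label{drift}
\bigl|\E[Z_L-Z_0\mid\F_0]-L\Lambda_S\bigr|\le C_Le^{Z_0}.
\end{equation}

\step{Step 2: Downward moves.}
Assume $\Lambda_S\le0$. By (S), each $\pi_t^S$ has full support. Hence $\int_0^T\min_vG(v,t)\dd t<T\Lambda_S\le0$, and there is a continuous periodic path in $(-1,1)$ along which $G$ has negative mean. By (S) again, for a large $L\in T\mathbb N$ the right-hand side of \eqref{incr} is below $-2$ with positive probability from every state in $I\times[0,1]$. This probability is lower semicontinuous in the initial state, so it is at least some $p>0$.

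\step{Step 3: A tail inequality.}
Start the process from the periodic law. For $n\in\mathbb Z$, let $Q_n=\PP(Z_0<-n)$ and $\psi(z)=(-n-z)_+$. Then
\[
\psi(Z_L)-\psi(Z_0)\ge-(Z_L-Z_0)\mathbf1_{\{Z_0<-n\}}
+\mathbf1_{\{-n\le Z_0<-n+1,\ Z_L-Z_0<-2\}}.
\]
The left-hand side is a bounded difference of identically distributed variables. It has mean zero, as is seen by truncating $\psi$. Using \eqref{drift} and Step~2, we obtain
\[
p\,(Q_{n-1}-Q_n)\le C_Le^{-n}Q_n.
\]
Therefore $Q_n\le Q_{n'}\prod_{j>n}(1+C_Le^{-j}/p)$ whenever $n'>n$. The product is finite and $Q_{n'}\to0$ as $n'\to\infty$. So $Q_n=0$ for every $n\in\mathbb Z$, which is impossible.

This proves $\Lambda_S>0$. The same argument for $-x$ and the process with $s=1$ proves $\Lambda_C<0$.
\end{proof}

\subsection{Classification of stationary states}

For constant $m\in(-1,1)$ and $K$ we have $\pi^S=p_u$ and $\pi^C=p_m$, so
\begin{equation}\label{rates}
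\Lambda_S(u)=K+(a-b)V(u)-b(u-m)^2,\qquad
\Lambda_C(u)=K+(a-b)V(m)+a(u-m)^2.
\end{equation}
Define the set of \emph{undecided convictions}
\[
\mathcal U(m,K)=\{u\in(-1,1):\ \Lambda_S(u)>0>\Lambda_C(u)\}.
\]

\begin{theorem}[All stationary states]\label{thm:stat}
For $u\in\mathcal U(m,K)$, the process $(v,s)$ has a unique invariant law $\pi_u$ carried by $\{0<s<1\}$. It has full support and a smooth density in $(-1,1)\times(0,1)$.

If $k$ has a density, the stationary solutions of \eqref{vfp} with conviction marginal $k$ are the two states $\delta_{\pm1}\otimes\delta_1\otimes k$ and the measures
\begin{equation}\label{mix}
f=\bigl[\rho_S(u)\,p_u\otimes\delta_0+\rho_C(u)\,p_m\otimes\delta_1+\rho_U(u)\,\pi_u\bigr]\,k(\mathrm du).
\end{equation}
Here $m\in(-1,1)$ and $K\in\R$, the measurable weights are nonnegative with sum one, $\rho_U=0$ outside $\mathcal U(m,K)$, and
\begin{equation}\label{cons}
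\int(1-s)(u-m)\dd f=0,\qquad K=c_{SC}\,m_s-c_{CS}(1-m_s)-b\Sigma_v.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: Existence of $\pi_u$.}
Take $L=T=1$ in \eqref{drift}. Since $\Lambda_S>0$ and the increments are bounded, for small $\vartheta>0$ we have
\[
\E[e^{-\vartheta Z_1}\mid\F_0]\le(1-\vartheta\Lambda_S/2)\,e^{-\vartheta Z_0}+C.
\]
The condition $\Lambda_C<0$ gives the corresponding bound at $s=1$. Hence $\sup_t\E e^{\vartheta|x_t|}<\infty$ for any starting point with $0<s<1$. Every weak limit point of the time-averaged laws is invariant, by the Feller property, and is carried by $\{0<s<1\}$.

\step{Step 2: Regularity and uniqueness.}
In the variables $(v,x)$, the noise field is a nonzero multiple of $\partial_v$ and the $x$-component of the drift is $G(v)$. These fields and their brackets generate $\partial_v$, $G\partial_x$, $G'\partial_x$ and $G''\partial_x$. As $G$ is a nonzero polynomial of degree at most two, they span the plane at every point. By H\"ormander's theorem \cite{Hor}, every invariant measure has a smooth density in $(-1,1)\times\R$.

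Since $\Lambda_S>0>\Lambda_C$, the gain takes both signs in $(-1,1)$. By (S), every open subset of the strip is reached with positive probability from every state with $0<s<1$. So every invariant law carried by $\{0<s<1\}$ charges every such subset. If there were two of these laws, the positive and negative parts of their difference would be nonzero, invariant and mutually singular. Their continuous densities would have zero product, although each is positive on a dense open set. This proves uniqueness. The map $u\mapsto\pi_u$ has a Borel graph, and is therefore measurable.

\step{Step 3: Self-consistency.}
Let $f$ be stationary. If $m=\pm1$, then $v=m$ almost surely, and \eqref{mean} forces $s=1$. Otherwise, for almost every $u$ the conditional law of $(v,s)$ is invariant, and $G$ is non-constant because $u\ne m$. The restrictions of this law to $\{s=0\}$, $\{s=1\}$ and $\{0<s<1\}$ are invariant too. Lemma~\ref{lem:nec} and Step~2 give \eqref{mix}, while \eqref{gain} and \eqref{mean} give \eqref{cons}.

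Conversely, \eqref{mix} is invariant for the prescribed pair $(m,K)$. Its mean opinion is $\int\lambda\dd f=m+\int(1-s)(u-m)\dd f$. So \eqref{cons} says precisely that $f$ reproduces $(m,K)$.
\end{proof}

The mixed component is governed by the difference
\begin{equation}\label{diff}
\Lambda_S(u)-\Lambda_C(u)=(a-b)\bigl(V(u)-V(m)\bigr)-(a+b)(u-m)^2.
\end{equation}
The last term makes each pure strategy reinforce itself. The first term is due to the noise, and it is of first order in $u-m$.

\begin{corollary}[Mixed stationary states]\label{cor:mixed}
Let $a\ne b$ and $\tau_v>0$, and let $k$ have an almost everywhere positive density. For suitable costs $c_{SC},c_{CS}\ge0$ there is a non-segregated stationary solution with conviction marginal $k$.
\end{corollary}

\begin{proof}
Choose $m$ with $V'(m)\ne0$. Then \eqref{diff} is positive on a one-sided neighborhood of $m$. For a suitable $K$, the set $\mathcal U(m,K)$ contains an interval $U_1$ on that side. Take an interval $U_0$ on the other side. Let $\rho_U$ be a constant in $(0,1)$ on $U_1$, let $\rho_S$ be a constant in $(0,1)$ on $U_0$, and let all other agents compromise. The two contributions to the first condition in \eqref{cons} have opposite signs, so the constants can be chosen to make them cancel. Since $0<m_s<1$, nonnegative costs can then be chosen to satisfy the second condition.
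\end{proof}

\begin{remark}[Which agents can stay undecided]
For $D=\sqrt{1-v^2}$ we have $V(\lambda)=\kappa(1-\lambda^2)$, where $\kappa=\nu^2/(2+\nu^2)$. Then \eqref{diff} is positive exactly when $u$ lies strictly between
\[
m\qquad\text{and}\qquad\frac{a+b-\kappa(a-b)}{a+b+\kappa(a-b)}\,m.
\]
Undecided agents thus lean the same way as the population. They are more moderate than the mean if $a>b$, and more extreme if $a<b$. For any $D$, the strategy flux $s(1-s)G\pi_u$ is nonzero, so these states lie outside the class examined in \cite{APR}.
\end{remark}

\subsection{Equal weights}

\begin{theorem}[No cycles for equal weights]\label{thm:equal}
Let $a=b$ and let $k$ have a density. For all costs and all $\tau_v>0$, every time-periodic solution of \eqref{vfp} is stationary and segregated.
\end{theorem}

\begin{proof}
If $|m|=1$ at some time, then $\dot m=0$ there, and \eqref{mean} gives $s=1$ almost surely. Otherwise fix $u\in(-1,1)$ with $u\ne m(0)$. The gain
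\[
G=a(u-m)(u+m-2v)+K
\]
is non-constant in $v$ at $t=0$. The mean of $\pi_t^S$ is $u$. The mean $\tilde m(t)$ of $\pi_t^C$ is periodic and solves $\tau_v\tilde m'=m-\tilde m$. Thus $u-m=(u-\tilde m)+\tau_v(u-\tilde m)'$, and
\[
\Lambda_C-\Lambda_S=\frac{2a}T\int_0^T(u-m)(u-\tilde m)\dd t=\frac{2a}T\int_0^T(u-\tilde m)^2\dd t\ge0.
\]
By Lemma~\ref{lem:nec}, the conditional law given $u$ has no mass in $\{0<s<1\}$, for almost every $u$.

In both cases the solution is segregated, so each agent's strategy is constant. Then \eqref{mean} is a scalar autonomous equation, and its periodic solution $m$ is constant. All targets are therefore constant. By \eqref{contr}, $f_t$ converges as $t\to\infty$. Being periodic, it is stationary.
\end{proof}

\section{Asymptotic dynamics of a small minority}\label{sec:red}

Write $w=1-s$ for the stubbornness and $y=\log(w/(1-w))$. Then $w=w(y)=1/(1+e^{-y})$ and $\dot y=-G$. Fix $\gamma,r>0$ and $c\ge0$. For small $\eps>0$ set
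\begin{equation}\label{scaling}
\tau_v=\eps/r,\qquad c_{SC}=c,\qquad c_{CS}=\gamma/\eps-c.
\end{equation}
Equations \eqref{gain} and \eqref{mean} become
\begin{equation}\label{scaled}
K=c-\frac\gamma\eps\,\E w-b\Sigma_v,\qquad \dot m=\frac r\eps\,\E[w(u-m)].
\end{equation}
We consider a compromising majority, a stubborn group labelled $0$, and $n$ undecided groups. Group $i\in\{0,\dots,n\}$ has mass close to $\eps q_i$, where $q_i>0$, and convictions close to $u_i\in(-1,1)$.

\subsection{The reduced system and its accuracy}

Averaging the gain over the Gibbs law leads to the function
\begin{equation}\label{Gamma}
\Gamma(w,u,m)=\bigl(a(1-w)^2-bw^2\bigr)(u-m)^2+(a-b)V\bigl(m+w(u-m)\bigr)-bV(m).
\end{equation}
The \emph{reduced system} $\dot\xi=F(\xi)$ for $\xi=(y_1,\dots,y_n,m)$ is
\begin{equation}\label{ode}
\dot y_i=\gamma\sum_{j=0}^nq_jw_j-c-\Gamma(w_i,u_i,m),\qquad
\dot m=r\sum_{j=0}^nq_jw_j(u_j-m),
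\end{equation}
where $w_0=1$ and $w_i=w(y_i)$ for $i\ge1$. We call a compact set $\N\subset\R^n\times(-1,1)$ \emph{cohesive} if
\begin{equation}\label{cohesive}
\partial_w\Gamma(w,u_i,m)>0\qquad\text{for all }w\in[0,1],\ 1\le i\le n,\ \xi\in\N.
\end{equation}
This condition draws the members of each undecided group together.

In the full model the groups are disjoint events $A_0,\dots,A_n\in\F_0$, with
\begin{equation}\label{groups}
|\PP(A_i)-\eps q_i|\le\eps^2,\qquad |u-u_i|\le\eps\ \text{ on }A_i.
\end{equation}
Let $A_*$ be the complement of their union, and let $\E_i$ denote expectation given $A_i$. For $i\ge1$ define
\[
\bar y_i=\E_iy,\qquad \D_i=\E_i\cosh(y-\bar y_i)-1.
\]
Set $\xi(t)=(\bar y_1,\dots,\bar y_n,m)$, $\eta=\eps^{1/4}$ and $h=\eps^{1/2}$. Constants below are independent of $\eps$ and of time, and locally uniform in $r$.

\begin{lemma}[Uniform error bounds]\label{lem:red}
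Let $\N$ be cohesive. There are $C,c_0>0$ such that the following holds for small $\eps$. Assume \eqref{groups} and $\D_i(0)\le\eta$, and assume that on $[0,t_1]$
\begin{equation}\label{H}
\xi(t)\in\N,\qquad \E_0[1-w_t]\le\eta,\qquad \E[w_t\mathbf1_{A_*}]\le\eps\eta.
\end{equation}
Then on $[0,t_1]$ we have
\[
\D_i(t)\le\eta e^{-c_0t}+Ch,\qquad |\dot\xi|\le C,\qquad\text{and}\qquad|\dot\xi-F(\xi)|\le C\eta\ \text{ for }t\ge h.
\]
\end{lemma}

\begin{proof}
\textit{Step 1: Averaging.}
We use Khasminskii's device of freezing the slow variables \cite{Kha}. By \eqref{groups} and \eqref{H}, $\E w\le C\eps$. By \eqref{scaled}, the quantities $G$, $\dot m$, $\dot y$ and $\dot\lambda$ are then bounded by $C$ along every path. For $t\ge h$, apply \eqref{contr} conditionally on $\F_{t-h}$, comparing with a stationary process whose target is $\lambda_{t-h}$. This gives
\[
W_1\bigl(\mathrm{Law}(v_t\mid\F_{t-h}),p_{\lambda_{t-h}}\bigr)\le2e^{-rh/\eps}+Ch\le C'h.
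\]
Also $W_1(p_{\lambda_{t-h}},p_{\lambda_t})\le Ch$ and $\E|\lambda_t-m|\le C\eps$. It follows that $\Sigma_v=V(m)+O(h)$, and hence
\begin{equation}\label{avg}
\dot y=\Phi(t)-\Gamma(w,u,m)+R_t,\qquad |R_t|\le C,\qquad\bigl|\E[R_t\mid\F_{t-h}]\bigr|\le Ch,
\end{equation}
where $\Phi=\gamma\eps^{-1}\E w-c$ is deterministic. On $A_i$ we may replace $u$ by $u_i$, absorbing the error in $R_t$.

\step{Step 2: Dispersion within a group.}
Fix $i\ge1$. Put $\zeta=y-\bar y_i$ and $g(y)=\Gamma(w(y),u_i,m)$. The function $g''$ is bounded, $\E_i\zeta=0$ and $\E_i\zeta^2\le2\D_i$. Taylor's formula and \eqref{avg} give
\begin{equation}\label{ybar}
\dot{\bar y}_i=\Phi-g(\bar y_i)+O(\D_i+h),\qquad \E_iw=w(\bar y_i)+O(\D_i).
\end{equation}
Consequently
\[
\dot\D_i=-\E_i\bigl[(g(y)-g(\bar y_i))\sinh\zeta\bigr]+\E_i[R_t\sinh\zeta]+O(\D_i+h)\,\E_i\sinh\zeta.
\]
We estimate the three terms. By \eqref{cohesive}, $g$ is increasing, and $g'$ is bounded below by a positive constant on $[\bar y_i-1,\bar y_i+1]$. Thus
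\[
(g(y)-g(\bar y_i))\sinh\zeta\ge2c_0\min(|\zeta|,1)\,|\sinh\zeta|\ge2c_0(\cosh\zeta-1).
\]
Next, $|\sinh\zeta_t-\sinh\zeta_{t-h}|\le Ch\cosh\zeta_t$. Conditioning on $\F_{t-h}$ therefore bounds the second term by $Ch(1+\D_i)$. Finally, $|\sinh\zeta-\zeta|\le\cosh\zeta-1$ gives $|\E_i\sinh\zeta|\le\D_i$. Hence
\[
\dot\D_i\le-2c_0\D_i+C\D_i^2+Ch(1+\D_i)\qquad(t\ge h).
\]
On $[0,h]$ we have $\D_i\le\eta+Ch$. Afterwards $\dot\D_i\le-c_0\D_i+Ch$ as long as $\D_i\le2\eta$. Integration gives the stated bound, which keeps $\D_i$ below $2\eta$.

\step{Step 3: The means.}
By \eqref{groups}, \eqref{H} and \eqref{ybar}, the quantities $\eps^{-1}\E w$ and $\eps^{-1}\E[w(u-m)]$ differ by $O(\eta)$ from the two sums in \eqref{ode}. Substitution in \eqref{scaled} and \eqref{ybar} completes the proof.
\end{proof}

By Gronwall's lemma, on time intervals of fixed length on which \eqref{H} holds, $\xi(t)$ stays within $O(\eta)$ of the orbit of \eqref{ode} with the same starting point.

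\subsection{Trapping regions and open sets of initial data}

A \emph{trapping region} is a compact set $\N=\{\phi_1\le0,\dots,\phi_l\le0\}$, where the $\phi_j$ are smooth and all negative at some point $\xi^0$, and $\nabla\phi_j\cdot F<0$ on $\N\cap\{\phi_j=0\}$.

\begin{proposition}[Robust trapping]\label{prop:trap}
Let $n=1$ and let $\N$ be a cohesive trapping region. Assume that for some $u_*\in(-1,1)$,
\begin{equation}\label{order}
\Gamma(1,u_0,m)<\Gamma(w(y_1),u_1,m)<\Gamma(0,u_*,m)\qquad\text{on }\N.
\end{equation}
For each small $\eps$ there is a nonempty weakly open set of initial data for which, with suitable groups, the hypotheses of Lemma~\ref{lem:red} hold for all $t\ge0$.
\end{proposition}

\begin{proof}
\textit{Step 1: The open set.}
Write $\xi^0=(y^0,m^0)$. In the coordinates $(v,w,u)$, take the open balls of radius $\eps^2$ around
\[
(m^0,1,u_0),\qquad(m^0,w(y^0),u_1),\qquad(m^0,0,u_*).
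\]
Require their $f_0$-masses to exceed $\eps q_0-\eps^2/3$, $\eps q_1-\eps^2/3$ and $1-\eps q_0-\eps q_1-\eps^2/3$, respectively. This condition is weakly open. Let $A_0,A_1,A_c$ be the events of starting in these balls. Then \eqref{groups} holds, $\PP(A_*\setminus A_c)\le\eps^2$, $\xi(0)=\xi^0+O(\eps^2)$ and $\D_1(0)\le\eta$.

Suppose that \eqref{H} holds on $[0,t_1]$. It suffices to show that on this interval all $\phi_j(\xi)$ are negative and the two inequalities in \eqref{H} are strict, since \eqref{H} then extends beyond $t_1$. The $\phi_j(\xi)$ are negative for $t\le h$. At a first later zero the derivative would be $\nabla\phi_j\cdot F+O(\eta)<0$, which is impossible.

\step{Step 2: The nearly pure groups.}
On $A_c$ set $X_t=\exp(y_t-\bar y_1(t)+\ell)$, with $X=0$ if $w=0$. Suppose $X_j\le1$ at an integer time $j\le t_1-1$. Then $w\le Ce^{-\ell}$ on $[j,j+1]$. Fix $\ell$ large, independently of $\eps$. By \eqref{avg}, \eqref{ybar} and \eqref{order}, there is $c_1>0$ with
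\[
\dot X_t\le X_t(-c_1+R_t)\qquad\text{on }[j+h,j+1].
\]
On $[j,j+1]$ we have $X_t\ge e^{-C}X_j$ and $|\dot X_t|\le CX_j$. Replacing $X_t$ by $X_{t-h}$ and using \eqref{avg} gives $|\E[X_tR_t\mid\F_j]|\le ChX_j$ for $t\ge j+h$. Therefore
\[
\E[X_{j+1}\mid\F_j]\le X_j\bigl(1-c_1e^{-C}(1-h)+Ch\bigr)\le X_j.
\]
It follows that $\min(X_j,1)$, $j\le t_1$, is a supermartingale on $A_c$. Now $X_0\le C\eps^2$, and $w_t\le C\min(X_{\lfloor t\rfloor},1)$ for $t\le t_1$. Hence $\E[w_t\mathbf1_{A_*}]\le C\eps^2<\eps\eta$.

On $A_0$ we use $X_t=\exp(\bar y_1(t)-y_t+\ell)$ and the first inequality in \eqref{order}. The same argument gives $\E_0[1-w_t]\le C\eps^2<\eta$.
\end{proof}

\subsection{Hopf points and periodic solutions}

An equilibrium $\xi^*$ of \eqref{ode} does not depend on $r$. Let $A(r)$ be the Jacobian there. We call $(\xi^*,r^*)$ a \emph{Hopf point} if $A(r)$ has a simple eigenvalue $\mu(r)$ with
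\[
\mu(r^*)=\mathrm i\omega,\qquad\omega>0,\qquad\operatorname{Re}\mu'(r^*)\ne0,
\]
and $\pm\mathrm i\omega$ are the only eigenvalues of $A(r^*)$ on the imaginary axis. The other eigenvalues may be unstable.

\begin{proposition}[Periodic solutions of the kinetic equation]\label{prop:hopf}
Let $(\xi^*,r^*)$ be a Hopf point with $\{\xi^*\}$ cohesive. For every small $\eps$ there is $r>0$ such that \eqref{vfp}, with the parameters \eqref{scaling}, has a periodic solution whose mean opinion is non-constant and whose conviction marginal has a density.
\end{proposition}

\begin{proof}
\textit{Step 1: The linear problem.}
Split $\R^{n+1}=E_c\oplus E_h$ into the center and hyperbolic subspaces of $A(r^*)$. Identify $E_c$ with $\mathbb C$, so that $A(r^*)$ acts as $\mathrm i\omega$, and fix $e_c\in E_c\setminus\{0\}$. For $P=(e_h,T,r)\in E_h\times\R^2$ put
\[
\Psi(P)=\bigl(\exp(TA(r))-\mathrm{Id}\bigr)(e_c+e_h).
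\]
This map vanishes at $P^*=(0,T^*,r^*)$, where $T^*=2\pi/\omega$. At that point $\partial_{e_h}\Psi$ is an automorphism of $E_h$, $\partial_T\Psi=\mathrm i\omega e_c$, and the $E_c$-component of $\partial_r\Psi$ is $T^*\mu'(r^*)e_c$. So the differential $\mathcal L$ of $\Psi$ at $P^*$ is invertible. Choose a small closed ball $\mathcal B$ around $P^*$ which the map $P\mapsto P-\mathcal L^{-1}\Psi(P)$ sends into the concentric ball of half the radius.

The eigenvector for $\mathrm i\omega$ has a nonzero $m$-component. Otherwise, since $r$ only multiplies the last row of $A(r)$, it would have the eigenvalue $\mathrm i\omega$ for all $r$. Shrinking $\mathcal B$, we may thus assume that the $m$-component of $\exp(tA(r))(e_c+e_h)$ has oscillation at least $c_2>0$ on $[0,T]$, for all $P\in\mathcal B$.

\step{Step 2: A compact convex set of populations.}
Give the groups the exact masses $\eps q_i$, with convictions uniform on $[u_i-\eps,u_i+\eps]$. Give the majority uniform convictions on $I$. Set $w=1$ in group $0$ and $w=0$ in the majority. Let $\mathcal K$ be the set of tuples consisting of a law of $(v,u)$ for each of these two classes, and a law of $(v,\zeta,u)$ for each undecided group. We require the prescribed $u$-marginals and
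\[
\E_i\zeta=0,\qquad\E_i\cosh\zeta\le1+\eta.
\]
The set $\mathcal K$ is convex and weakly compact, because the last bound gives tightness and uniform integrability of $\zeta$.

Fix a small $\rho>0$. To $(P,\sigma)\in\mathcal B\times\mathcal K$ we associate an initial datum with $\xi(0)=\xi^*+\rho(e_c+e_h)$. In group $i\ge1$ put $y=\bar y_i(0)+\zeta$. Let $\tilde m$ be the mean opinion of the population described by $\sigma$. To obtain the mean $m(0)$, replace each opinion $v$ by
\begin{equation}\label{adjust}
v+\frac{m(0)-\tilde m}{1-\tilde m}(1-v)\ \text{ if }\tilde m\le m(0),\qquad
v-\frac{\tilde m-m(0)}{1+\tilde m}(1+v)\ \text{ if }\tilde m\ge m(0).
\end{equation}
This adjustment preserves $I$, is continuous in $(P,\sigma)$, and is the identity if $\tilde m=m(0)$.

\step{Step 3: The fixed point.}
Run \eqref{sde} up to time $T$, and let $\N$ be a cohesive ball around $\xi^*$. The last two conditions in \eqref{H} hold trivially. Lemma~\ref{lem:red} and Gronwall's lemma show, for small $\rho$ and $\eps$, that $\xi$ stays in $\N$ and
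\begin{equation}\label{lin}
\xi(t)=\xi^*+\rho\exp(tA(r))(e_c+e_h)+O(\rho^2+\eta),\qquad0\le t\le T.
\end{equation}
Moreover $\D_i(T)\le\eta e^{-c_0T}+C\eta^2\le\eta$. The tuple $\sigma'$ of group laws at time $T$, with $\zeta=y-\bar y_i(T)$, therefore belongs to $\mathcal K$. Consider the map
\[
(P,\sigma)\longmapsto\Bigl(P-\mathcal L^{-1}\frac{\xi(T)-\xi(0)}\rho,\ \sigma'\Bigr).
\]
By \eqref{lin}, the quotient equals $\Psi(P)+O(\rho+\eta/\rho)$. If we choose first $\rho$ and then $\eps$ small, the map sends $\mathcal B\times\mathcal K$ into itself. It is continuous, by continuous dependence for \eqref{sde} with the group label carried as a constant variable, and by uniform integrability of $y$.

The Schauder--Tychonoff theorem gives a fixed point. There $\xi(T)=\xi(0)$ and $\sigma'=\sigma$. In particular $\tilde m=m(T)=m(0)$, so \eqref{adjust} is the identity and $f_T=f_0$. By uniqueness the solution is periodic. By \eqref{lin}, the oscillation of $m$ is at least $c_2\rho-C(\rho^2+\eta)>0$.
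\end{proof}

\section{Analysis of the one- and three-group systems}\label{sec:ex}

Let $a\ne b$. The second moment $V(\lambda)+\lambda^2$ is less than $1$ on $(-1,1)$ and equals $1$ at both endpoints, so it is not concave. Since $V$ is analytic and non-constant, there is $m_0\in(-1,1)$ with $V''(m_0)>-2$ and $V'(m_0)\ne0$. Reflecting $v$, $u$ and $D$ preserves \eqref{assD}. We may therefore assume that
\[
\alpha:=(a-b)V'(m_0)>0.
\]
Set $\beta=(2b-a)/(a-b)$ and $\Gamma^0=(a-2b)V(m_0)$. At $(w,u,m)=(w,m_0+d,m_0)$, uniformly in $w\in[0,1]$ as $d\downarrow0$, formula \eqref{Gamma} gives
\begin{equation}\label{taylor}
\begin{aligned}
\Gamma&=\Gamma^0+\alpha wd+ad^2+O(wd^2),&\qquad\partial_w\Gamma&=\alpha d+O(d^2),\\
\partial_m\Gamma&=-\alpha(\beta+w)+O(d),&\partial_w^2\Gamma&=(a-b)d^2\bigl(2+V''(m_0+wd)\bigr).
\end{aligned}
\end{equation}
In particular, groups with convictions slightly above $m_0$ satisfy \eqref{cohesive} near $m=m_0$.

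\subsection{One undecided group}

\begin{theorem}[Robust indecision and robust oscillation]\label{thm:robust}
Assume \eqref{assD} and $a\ne b$. There are costs $c_{SC},c_{CS}\ge0$, a time scale $\tau_v>0$, a number $\delta>0$ and a nonempty weakly open set $\mathcal O$ of probability measures on $\Omega$ such that every solution starting in $\mathcal O$ satisfies
\begin{equation}\label{undecided}
\int s(1-s)\dd f_t\ge\delta\qquad\text{for all }t\ge0.
\end{equation}
If $a<b$ or $a>2b$, they can be chosen so that also
\begin{equation}\label{osc}
\max_{[t,t+1]}m-\min_{[t,t+1]}m\ge\delta\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: A planar system.}
Take $n=1$, $u_0=m_0$, $u_1=m_0+d$, $q_0=z$ and $q_1=1$. Fix $u_*\in(-1,1)\setminus\{m_0\}$ and then a small $d>0$. At $m=m_0$, the function $\Gamma(\cdot,u_1,m_0)$ has positive derivative, and
\[
\Gamma(1,u_0,m_0)=\Gamma^0<\Gamma^0+ad^2\le\Gamma(w,u_1,m_0)\le\Gamma^0+Cd<\Gamma^0+a(u_*-m_0)^2=\Gamma(0,u_*,m_0).
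\]
So \eqref{cohesive} and \eqref{order} hold for all $y_1$ and all $m$ in a small closed interval $J$ centered at $m_0$. The reduced system is
\[
\dot y=H(w,m):=\gamma(z+w)-c-\Gamma(w,u_1,m),\qquad\dot m=r(z+w)\bigl(M(w)-m\bigr),
\]
where $M(w)=m_0+wd/(z+w)$. We have $M'>0$, and $M\to m_0$ in $C^1([0,1])$ as $z\to\infty$. For large $z$ the range of $M$ lies in the interior of $J$. Along the curve $m=M(w)$, with $u=u_1$, define
\[
S_0(w)=\partial_w\Gamma,\qquad S_1(w)=\partial_w\Gamma+M'(w)\,\partial_m\Gamma.
\]
Both converge uniformly to $S(w):=\partial_w\Gamma(w,u_1,m_0)$, so both exceed $\alpha d/2$ for large $z$.

Given $w^*\in(0,1)$ and $\gamma\in[\alpha d/2,\min S_1)$, set $c=\gamma(z+w^*)-\Gamma(w^*,u_1,M(w^*))$. For large $z$ this is positive, uniformly in $w^*$ and $\gamma$. The function $\hat H(w)=H(w,M(w))$ has derivative $\gamma-S_1<0$ and vanishes at $w^*$. Hence there is exactly one equilibrium $\xi^*$, and $\hat H(0)>0>\hat H(1)$. Its Jacobian satisfies
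\begin{equation}\label{jac}
\begin{aligned}
\det A&=r(z+w^*)\,w^*(1-w^*)\bigl(S_1(w^*)-\gamma\bigr)>0,\\
\operatorname{tr}A&=w^*(1-w^*)\bigl(\gamma-S_0(w^*)\bigr)-r(z+w^*).
\end{aligned}
\end{equation}

\step{Step 2: A sink for every $a\ne b$.}
With $\gamma=\alpha d/2$ the trace is negative. A small sublevel set of a quadratic Lyapunov function is then a trapping region. Proposition~\ref{prop:trap} provides $\mathcal O$. By Lemma~\ref{lem:red}, $\bar y_1$ stays bounded and $\D_1\le2\eta$ for all time. Thus $\E_1[w(1-w)]$ is bounded below, which gives \eqref{undecided}.

\step{Step 3: A source for $a<b$ or $a>2b$.}
We claim that $\partial_m\Gamma(w,u_1,m_0)>0$ at every minimizer $w$ of $S$, provided $d$ was chosen small. If $a<b$, then $\beta<-2$, so \eqref{taylor} gives this for all $w$. If $a>2b$, then $\beta<0$ and $S$ is strictly increasing by \eqref{taylor}. Its only minimizer is $w=0$, and the claim follows again.

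For large $z$ we thus have $S_1>S_0$ on a fixed neighborhood of these minimizers. Outside that neighborhood, $S_1$ exceeds $\min S_0$ by a fixed margin, by uniform convergence to $S$. Hence $\min S_0<\min S_1$, and we can choose $w^*\in(0,1)$ and $\gamma$ with
\begin{equation}\label{source}
S_0(w^*)<\gamma<\min S_1.
\end{equation}
By \eqref{jac}, $\xi^*$ is a source for small $r$. Fix such an $r$.

\step{Step 4: A trapping annulus.}
For $j\in\{0,1\}$ choose $\ell_j$ with
\[
\ell_j'(m)=\frac{\hat H(j)-H(j,m)}{r(z+j)(M(j)-m)}.
\]
The numerator vanishes at $m=M(j)$, so $\ell_j$ is smooth on $J$. Along orbits in $\R\times J$,
\[
\frac{\mathrm d}{\mathrm dt}\bigl(y+\ell_j(m)\bigr)=\hat H(j)+O(|w-j|).
\]
For large $Y$, the vector field therefore points strictly into the compact set
\[
\{m\in J,\quad y+\ell_0(m)\ge-Y,\quad y+\ell_1(m)\le Y\}.
\]
Remove a small open ellipse around $\xi^*$ whose boundary the flow crosses strictly outward. What remains is a trapping region $\N$ without equilibria. Proposition~\ref{prop:trap} gives $\mathcal O$ and \eqref{undecided} as before.

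No orbit segment in $\N$ has constant $m$. Otherwise $M(w)=m$ would make $w$ constant too. By compactness, the oscillation of $m$ over a unit time interval has a positive lower bound among all orbits in $\N$. On each such interval $\xi(t)$ is within $O(\eta)$ of one of these orbits. This gives \eqref{osc} for small $\eps$.
\end{proof}

\begin{remark}[Mechanism of the cycle]
As the undecided group becomes more stubborn, compromise becomes more costly, which reinforces the change. The group then pulls the mean opinion toward its conviction. This alters the opinion variances in favor of compromise, the group yields, and the stubborn group pulls the mean back. The lower bound on the oscillation is independent of $\eps$, although the agents who drive it have mass $O(\eps)$. Being weakly open, $\mathcal O$ contains smooth and strictly positive densities.
\end{remark}

\subsection{Three undecided groups and the dichotomy}

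For $b<a\le2b$ we have $\beta\ge0$, and the sign of $\partial_m\Gamma$ used in Step~3 is not available. Three groups nevertheless produce a Hopf point.

\begin{lemma}[A three-group Hopf point]\label{lem:three}
Let $b<a\le2b$. For $n=3$ and suitable $u_i$, $q_i>0$, $\gamma>0$ and $c\ge0$, system \eqref{ode} has a Hopf point $(\xi^*,r^*)$ with $\{\xi^*\}$ cohesive.
\end{lemma}

\begin{proof}
\textit{Step 1: The equilibrium.}
Let $N$ be large and $\theta>0$ small, to be chosen in this order. Set $(w_1,w_2,w_3)=(3/4,1/4,\theta^2)$. By \eqref{taylor} and the intermediate value theorem, there are $u_i=m_0+d_i$ with $\Gamma(w_i,u_i,m_0)=\Gamma^0+\theta^2$ and
\[
d_i\sim\frac{\theta^2}{\alpha w_i}\quad(i=1,2),\qquad d_3\sim\frac\theta{\sqrt a}\qquad\text{as }\theta\to0.
\]
Define the masses by
\[
q_iw_i(1-w_i)=\theta^{1/2}\quad(i=1,2),\qquad q_3w_3d_3=\frac{9\theta^2}\alpha,\qquad q_0=1-\sum_{i=1}^3q_iw_i.
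\]
Then $q_3w_3=O(\theta)$ and $q_0\to1$. Finally put
\[
u_0=m_0-\frac1{q_0}\sum_{i=1}^3q_iw_id_i,\qquad\gamma=N\theta^{3/2},\qquad c=\gamma-\Gamma^0-\theta^2.
\]
Since $\Gamma^0\le0$, we have $c>0$ for small $\theta$. These choices make $(w_1,w_2,w_3,m_0)$ an equilibrium. It is cohesive by \eqref{taylor}.

\step{Step 2: The limiting linearization.}
Let $Y_1,Y_2,Y_3$ be the perturbations of $y_1,y_2,y_3$, and let $\theta^2Y_4/\alpha$ be that of $m$. Set $r=\theta^2\hat r$ and use the time $\theta^2t$. By \eqref{taylor}, as $\theta\to0$ the linearized system converges to
\[
Y_1'=W-\tfrac14Y_1+\tfrac34Y_4,\qquad Y_2'=W-\tfrac34Y_2+\tfrac14Y_4,\qquad Y_3'=W,\qquad Y_4'=\hat r(9Y_3-Y_4),
\]
where $W=N(Y_1+Y_2)+\beta Y_4$. With $\Pi(\mu)=(\mu+\frac14)(\mu+\frac34)$, its characteristic polynomial is
\begin{equation}\label{quartic}
\mu(\mu+\hat r)\bigl(\Pi(\mu)-N(2\mu+1)\bigr)-9\hat r\bigl(\beta\Pi(\mu)+N(\mu+\tfrac58)\bigr).
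\end{equation}

\step{Step 3: The crossing.}
Divide \eqref{quartic} by $-2N$ and let $N\to\infty$. The limit is
\[
\mu^3+(\hat r+\tfrac12)\mu^2+5\hat r\mu+\tfrac{45}{16}\hat r.
\]
At $\hat r=\frac1{16}$ this cubic equals $(\mu^2+\frac5{16})(\mu+\frac9{16})$. Its roots satisfy
\[
-(\mu_1+\mu_2)(\mu_1+\mu_3)(\mu_2+\mu_3)=5\hat r(\hat r+\tfrac12)-\tfrac{45}{16}\hat r=5\hat r(\hat r-\tfrac1{16}).
\]
So the complex pair crosses the imaginary axis with nonzero speed at $\hat r=\frac1{16}$.

Simple roots depend smoothly on the coefficients, which are affine in $\hat r$. For large $N$, the polynomial \eqref{quartic} therefore has a transversal crossing near $\hat r=\frac1{16}$, a root near $-\frac9{16}$, and a fourth root $2N+O(1)$. Fix such an $N$. For the same reason these properties persist for small $\theta>0$.
\end{proof}

\begin{theorem}[Equal weights are the only obstruction]\label{thm:main}
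Assume \eqref{assD}, let $a,b>0$, and consider solutions of \eqref{vfp} whose conviction marginal has a density. The following are equivalent.
\begin{itemize}
\item[(i)] $a\ne b$.
\item[(ii)] For some $c_{SC},c_{CS}\ge0$ and $\tau_v>0$, there is a stationary solution which is not segregated.
\item[(iii)] For some $c_{SC},c_{CS}\ge0$ and $\tau_v>0$, there is a time-periodic solution which is not stationary.
\end{itemize}
When they hold, the solution in (iii) can be chosen with non-constant mean opinion.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:equal}, each of (ii) and (iii) implies (i). By Corollary~\ref{cor:mixed}, (i) implies (ii). To obtain (iii) from (i), it suffices by Proposition~\ref{prop:hopf} to find a cohesive Hopf point. For $b<a\le2b$ this is Lemma~\ref{lem:three}. For $a<b$ or $a>2b$, take the planar system with the choice \eqref{source}. By \eqref{jac}, its determinant is positive and its trace has a simple zero at some $r^*>0$. This is a Hopf point, and it is cohesive because $M(w^*)\in J$.
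\end{proof}

\section{Conclusions}\label{sec:concl}

In the quadratic benchmark, unequal weights allow self-thinking noise to sustain mixed strategies. The resulting undecided agents can drive cycles of public opinion with only two strategies. Table~\ref{tab} collects the results, which hold for every noise satisfying \eqref{assD}.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&$a<b$&$a=b$&$b<a\le2b$&$a>2b$\\
\midrule
Non-segregated stationary states&yes&no&yes&yes\\
Non-stationary periodic solutions&yes&no&yes&yes\\
Open set of data that never segregate&yes&--&yes&yes\\
Open set of data that oscillate forever&yes&--&--&yes\\
\bottomrule
\end{tabular}
\caption{``Yes'' means for suitable costs, time scale and convictions. ``No'' means for all costs, all time scales and all conviction marginals with a density. A dash marks a case not decided here.}
\label{tab}
\end{table}

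We have not proved that the periodic solutions are stable, nor that the oscillating solutions of Theorem~\ref{thm:robust} converge to periodic ones. For $b<a\le2b$ our Hopf point has an additional unstable direction, and it remains open whether oscillations can occur on an open set of data in this range. It would also be of interest to determine whether cycles survive when the time scales are comparable and both cross-strategy costs are of order one.

\begin{thebibliography}{99}
\small
\bibitem{APR} G.~Albi, M.~Piu, and D.~N. Reynolds. Kinetic modeling for evolutionary opinion games with replicator-driven strategies. arXiv:2611.37567, 2026.
\bibitem{AM1} M.~Aleandri and I.~G. Minelli. Opinion dynamics with Lotka--Volterra type interactions. arXiv:1811.05937, 2018.
\bibitem{AM2} M.~Aleandri and I.~G. Minelli. Delay-induced periodic behavior in competitive populations. arXiv:2008.00257, 2020.
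\bibitem{Ben} M.~Bena\"im. Stochastic persistence. arXiv:1806.08450, 2018.
\bibitem{CTV} Q.~Cormier, E.~Tanr\'e, and R.~Veltz. Hopf bifurcation in a mean-field model of spiking neurons. arXiv:2008.11116, 2020.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen. Social influence and opinions. \emph{J. Math. Sociol.}, 15:193--206, 1990.
\bibitem{HN} A.~Hening and D.~H. Nguyen. Coexistence and extinction for stochastic Kolmogorov systems. \emph{Ann. Appl. Probab.}, 28:1893--1942, 2018.
\bibitem{Hor} L.~H\"ormander. Hypoelliptic second order differential equations. \emph{Acta Math.}, 119:147--171, 1967.
\bibitem{Kha} R.~Z. Khasminskii. On the principle of averaging the It\^o's stochastic differential equations. \emph{Kybernetika}, 4:260--279, 1968.
\bibitem{LP1} E.~Lu\c{c}on and C.~Poquet. Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: a slow-fast dynamics approach. \emph{Comm. Math. Phys.}, 373:907--969, 2020.
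\bibitem{LP2} E.~Lu\c{c}on and C.~Poquet. Periodicity induced by noise and interaction in the kinetic mean-field FitzHugh--Nagumo model. \emph{Ann. Appl. Probab.}, 31:561--593, 2021.
\bibitem{NS} D.~H. Nguyen and E.~Strickler. A method to deal with the critical case in stochastic population dynamics. arXiv:2001.00895, 2020.
\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\bibitem{Sch85} M.~Scheutzow. Noise can create periodic behavior and stabilize nonlinear diffusions. \emph{Stochastic Process. Appl.}, 20:323--331, 1985.
\bibitem{Sch86} M.~Scheutzow. Periodic behavior of the stochastic Brusselator in the mean-field limit. \emph{Probab. Theory Related Fields}, 72:425--462, 1986.
\bibitem{SBA} S.~J. Schreiber, M.~Bena\"im, and K.~A.~S. Atchad\'e. Persistence in fluctuating environments. \emph{J. Math. Biol.}, 62:655--683, 2011.
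\bibitem{TJ} P.~D. Taylor and L.~B. Jonker. Evolutionary stable strategies and game dynamics. \emph{Math. Biosci.}, 40:145--156, 1978.
\bibitem{Tos} G.~Toscani. Kinetic models of opinion formation. \emph{Commun. Math. Sci.}, 4:481--496, 2006.
\end{thebibliography}

\end{document}
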